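# Jump-Robust Estimation of Diffusions by Continuous Time Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirkby, Nguyen, Nguyen and Nguyen estimate a diffusion by binning the sample and maximizing the likelihood of an approximating continuous time Markov chain (CTMC). We ask what this estimator does when the data contain jumps that the model leaves out. With $N$ observations on a fixed horizon, the exact maximum likelihood estimator of the volatility is then inconsistent. We prove that, for models with a free scale factor, its CTMC approximation with $m$ states is consistent if and only if $\sqrt N\ll m\ll N$, whatever the activity of the jumps. For jump activity below one we expand the error into a binning bias of order $N/m^2$, a jump bias of order $m/N$, and a mixed normal term. A fixed linear combination of fits on a few grids removes both biases and is asymptotically efficient.

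## 1. Introduction

Parametric diffusions are routinely fitted to prices and interest rates, although such series often contain jumps. Over a short time step a diffusion density has Gaussian tails, so the likelihood can explain a jump only by raising the volatility. One would expect any accurate approximation of the likelihood to share this defect.

The CTMC-MLE of [KNNN21] approximates the likelihood by discretizing space. The observations are rounded to a grid and treated as a sample from a birth-death chain on that grid. The convergence analysis in [KNNN21] keeps the sample size $N$ fixed and lets the number of states $m$ tend to infinity. Error bounds and extrapolation for such chains at a fixed time were developed for option pricing in [LZ18, ZL19]. At high frequency, [Ngu26] gives conditions under which an approximate likelihood is equivalent to the exact one. In all of this work, the aim is to make the approximation behave like the diffusion.

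Robustness to jumps is usually built in deliberately. Large increments are removed by a threshold [SY06, Man09, JP12] or a global filter [IY21], or are downweighted by a robust divergence [EM25]. Rounding has been studied separately, for continuous paths, in [DJ97, Ros09, LM15].

In this paper we show that the grid itself provides robustness. For models with a free scale factor, the unmodified CTMC-MLE of the volatility parameters behaves as follows.

| Number of states | Path without jumps | Path with jumps |
|---|---|---|
| $m=O(\sqrt N)$ | inconsistent | inconsistent |
| $\sqrt N\ll m\ll N$ | consistent | **consistent** |
| $m\asymp N$ | consistent | inconsistent, with a Huber-type cost per jump |
| $m\gg N$, or Exact MLE | consistent | inconsistent, with a quadratic cost per jump |

The reason is that the chain has Poisson tails. The influence of a large increment is proportional to the number of cells it crosses, rather than to its square. We also find the two leading biases and remove them. For example, when the jumps have finite activity and $m\asymp N^{2/3}$, the combination
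$$
\tfrac13\big(-2\widehat\alpha_{N,m}+9\widehat\alpha_{N,2m}-4\widehat\alpha_{N,4m}\big)
$$
of three ordinary CTMC fits is asymptotically efficient.

To our knowledge, none of these properties of the CTMC-MLE was known. Several ingredients have precedents. The passage from Gaussian to Poisson tails for heat kernels on graphs goes back to [Dav93, Pan93], and Proposition 3.1 uses the standard tilting method of [FW12]. The asymptotic uniformity of rounding errors, and the resulting Sheppard correction, appear for continuous paths in [DJ97]. A high order expansion is also used to obtain relative accuracy in [Ngu26]. Finally, the efficient variance is the one that threshold methods attain.

Section 2 states the assumptions, and Section 3 estimates the transition probabilities of the chain. Section 4 contains the main theorems. Section 5 works out examples, and Section 6 concludes.

## 2. Problem formulation

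The model to be fitted is
$$
dS_t=\mu(S_t,\theta)\,dt+\sigma(S_t,\alpha)\,dW_t,\qquad \theta=(\alpha,\beta)\in\Theta=\Theta_\alpha\times\Theta_\beta , \tag{2.1}
$$
where $\Theta$ is compact and convex with nonempty interior. We observe $S$ at $t_i=i\Delta$, $0\le i\le N$, with $\Delta=1/N$. On a fixed horizon the drift parameter $\beta$ is a nuisance, and the target is $\alpha$. Write $a=\sigma^2$ and $g=\nabla_\alpha\log a$. We call the model a *scale family* if $a(x,\alpha)=\alpha_1\tilde a(x,\alpha_2,\alpha_3,\dots)$ with $\alpha_1>0$.

**Assumption 2.1.** The functions $a$ and $\mu$ are smooth and bounded on $\mathbb R\times\Theta$, with bounded derivatives of every order, and $a\ge a_*>0$.

The data need not follow (2.1).

**Assumption 2.2.** For some $\alpha_0$ in the interior of $\Theta_\alpha$,
$$
S_t=S_0+\int_0^tb_s\,ds+\int_0^t\sqrt{c_s}\,dW_s+J_t,\qquad c_t=a(S_t,\alpha_0),
$$
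where $b$ is bounded, adapted and càdlàg. The jumps $\gamma_t=S_t-S_{t-}$ are bounded. Their compensator is $dt\,\nu_t(dx)$, with $\int|x|^r\nu_t(dx)\le C$ for some $r\in[0,2]$. The process $J$ is the sum of the jumps if $r\le1$, and their compensated sum if $r>1$.

The case $r=0$ is finite activity, and $r=2$ allows any activity. By Itô's formula, for $s<t$,
$$
\mathbb E[(S_t-S_s)^2+(c_t-c_s)^2\mid\mathcal F_s]+\big|\mathbb E[c_t-c_s\mid\mathcal F_s]\big|\le C(t-s). \tag{2.2}
$$

The grid will cover a fixed interval $[\underline s,\overline s]$. Put
$$
\Omega_0=\Big\{\underline s<\inf_{t\le1}S_t,\ \sup_{t\le1}S_t<\overline s\Big\},\qquad \Omega_1=\Omega_0\cap\{S\text{ has a jump in }[0,1]\}.
$$
All statements about the estimator are made in restriction to $\Omega_0$.

**Assumption 2.3.** Almost surely on $\Omega_0$, the only $\alpha$ with $a(S_t,\alpha)=c_t$ for almost all $t$ is $\alpha_0$, and the matrix $\Gamma=\frac12\int_0^1(gg^\top)(S_t,\alpha_0)\,dt$ is invertible.

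Without jumps, $\Gamma^{-1}$ is the optimal asymptotic conditional covariance at rate $\sqrt N$ [Doh87, Gob01]. We call an estimator *efficient* if its normalized error has a centered mixed normal limit with this covariance.

**Remark 2.1** (Localization). On $\Omega_0$ only the coefficients on $[\underline s,\overline s]$ matter, and they can be modified elsewhere. Hence the Ornstein-Uhlenbeck model is covered, and so are the GBM, CIR and CKLS models when $\underline s>0$. All four are scale families.

## 3. Continuous time Markov chain approximation

### 3.1. The CTMC

Divide $[\underline s,\overline s]$ into $m$ cells of length $h$, and take the $m+1$ endpoints as states. On a uniform grid, the rates of [KNNN21] from $x$ to $x\pm h$ reduce to
$$
q_\pm(x)=\frac{a(x,\alpha)}{2h^2}\pm\frac{\mu(x,\theta)}{2h}.
$$
The outward rates at the two boundary states are set to zero. Let $X$ be this chain, $\mathbf Q$ its generator, and $T_t(x,y)$ the entries of $e^{t\mathbf Q}$.

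**Assumption 3.1.** The sequence $m=m_N$ tends to infinity and is bounded by a power of $N$.

The analysis is governed by
$$
\delta=\sqrt\Delta,\qquad \varepsilon=\frac h\delta\asymp\frac{\sqrt N}m,\qquad \tau=\frac\Delta h\asymp\frac mN,\qquad \varepsilon\tau=\delta .
$$
Throughout this section $N$ is large, and $x,y$ are states in a fixed compact subinterval of $(\underline s,\overline s)$. We write $z=(y-x)/\delta$ and $d=|y-x|/h$. Constants are uniform in $x,y,\theta$.

Let $\Pi$ be the product of the $d$ rates along the direct path from $x$ to $y$. All interior rates lie between $1/(Ch^2)$ and $\bar q=C/h^2$. The probability that the path of $X$ on $[0,\Delta]$ is exactly the direct one is at least $\Pi\Delta^de^{-2\bar q\Delta}/d!$. Therefore
$$
-\log T_\Delta(x,y)\le d\log(Cd\varepsilon^2)+C\varepsilon^{-2}. \tag{3.1}
$$

### 3.2. Short Transitions

Let $\varphi_a$ be the $N(0,a)$ density. Let $\pi_v(k)=e^{-v}I_k(v)$, $k\in\mathbb Z$, be the Skellam law, where $I_k$ is the modified Bessel function. Its characteristic function is $e^{-v(1-\cos\xi)}$.

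**Lemma 3.1.** *Suppose that $\varepsilon$ is bounded, and write $a=a(x,\alpha)$. Then*
$$
\varepsilon^{-1}T_\Delta(x,y)=\varepsilon^{-1}\pi_{a/\varepsilon^2}(z/\varepsilon)+O(\delta)=O(1). \tag{3.2}
$$
*Moreover, for every $K$,*
$$
\varepsilon^{-1}T_\Delta(x,y)=\varphi_a(z)\sum_{j,k=0}^K\delta^j\varepsilon^{2k}p_{jk}(z;x,\theta)+O(\delta^{K+1}\varepsilon^{-6}+\varepsilon^{2K+2}), \tag{3.3}
$$
*and (3.3) can be differentiated once in $\alpha$ with the same error. Each $p_{jk}$ is a polynomial in $z$ with the parity of $j$. Its coefficients are bounded together with all their derivatives. The $p_{0k}$ depend only on $(z,a)$, with $p_{00}=1$ and $p_{01}\varphi_a=a\varphi_a^{(4)}/24$.*

*Proof.* Let $u(t,z)=\varepsilon^{-1}T_{t\Delta}(x,x+\delta z)$ for $z\in\varepsilon\mathbb Z$, with $u$ and the rates extended by zero off the grid. It solves a forward equation $\partial_tu=\mathcal Gu$, and $e^{t\mathcal G}$ is a contraction for $\|f\|=\varepsilon\sum_z|f(z)|$.

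Let $D_1,D_2$ be the central first and second difference quotients on $\varepsilon\mathbb Z$. Let $a_j,\mu_j$ be the Taylor coefficients of $a,\mu$ at $x$, with $\mu_{-1}=0$, and set
$$
\mathcal G_jf=\tfrac12a_jD_2(z^jf)-\mu_{j-1}D_1(z^{j-1}f).
$$
Taylor's formula gives
$$
\Big\|\Big(\mathcal G-\sum_{j\le n}\delta^j\mathcal G_j\Big)f\Big\|\le C\delta^{n+1}\varepsilon^{-2}\|(1+|z|)^{n+1}f\|, \tag{3.4}
$$
and the same bound holds for the $\alpha$-derivative of this operator. The boundary causes no exception, because $|\delta z|$ is bounded below at and beyond it.

Define $u_j$ by $\partial_tu_j=\sum_{k\le j}\mathcal G_ku_{j-k}$, with $u_0(0)=u(0)$ and $u_j(0)=0$ for $j\ge1$. Then $u_j$ has the parity of $j$, and $u_0(1,z)=\varepsilon^{-1}\pi_{a/\varepsilon^2}(z/\varepsilon)$.

Take Fourier transforms $\hat f(\xi)=\varepsilon\sum_zf(z)e^{-\mathrm i\xi z}$ on $|\xi|\le\pi/\varepsilon$, and put $\psi=(1-\cos\varepsilon\xi)/\varepsilon^2$. The operators $\frac12D_2$, $D_1$ and multiplication by $z$ become $-\psi$, $\mathrm i\psi'$ and $\mathrm i\partial_\xi$. Also $\psi''=1-\varepsilon^2\psi$. Give $t,\varepsilon^2,\psi,\psi'$ the weights $2,2,-2,-1$. By induction,
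$$
\widehat{z^nu_j}=P_{j,n}\,e^{-ta\psi},
$$
where $P_{j,n}$ is a polynomial in these four quantities, homogeneous of weight $j+n\ge0$.

Since $\psi'^2\le2\psi$ and $\varepsilon^2\psi\le2$, each monomial of $P_{j,n}$ is bounded by a polynomial in $t\psi$ for $t\le1$. Hence $|z^nu_j|\le C/\varepsilon$ for every $n$, and so $\|(1+|z|)^{K+1}u_j\|\le C/\varepsilon$. The same bounds hold for $\nabla_\alpha u_j$.

Let $\bar u=u-\sum_{j\le K}\delta^ju_j$. By (3.4) and Duhamel's formula, $\|\bar u\|\le C\delta^{K+1}\varepsilon^{-3}$. Since $\|\nabla_\alpha\mathcal G\|\le C\varepsilon^{-2}$, a second application gives $\|\nabla_\alpha\bar u\|\le C\delta^{K+1}\varepsilon^{-5}$. Passing to the supremum norm costs another factor $\varepsilon^{-1}$.

At $t=1$, the inequality $\psi\ge2\xi^2/\pi^2$ gives $u_j=O(1)$. Taking $K$ large and using Assumption 3.1 proves (3.2).

For (3.3), expand $P_{j,0}e^{-a\psi}$ in powers of $\varepsilon^2$. The remainder is at most $\varepsilon^{2K+2}e^{-2a\xi^2/\pi^2}$ times a polynomial in $\xi$. Invert term by term. Extending the integrals to $\mathbb R$ costs less than any power of $\varepsilon$. Finally, $\psi=\xi^2/2-\varepsilon^2\xi^4/24+\cdots$ gives $p_{00}$ and $p_{01}$. ∎

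Define $\ell(x,y;\theta)=-\log\big(T_\Delta(x,y)/\varepsilon\big)$.

**Lemma 3.2.** *If $\varepsilon$ is bounded, then $-C\le\ell(x,y;\theta)\le C(1+z^2)$.*

Both lemmas also hold for any smaller time step, with $\delta,\varepsilon,z$ redefined accordingly, as long as $\varepsilon$ stays bounded. The proofs are the same.

*Proof.* The lower bound is (3.2). Let $n=\lceil1+z^2\rceil$, and fix a small $\varepsilon_0>0$. The right side of (3.1) is at most $C(z^2+\varepsilon^{-2})$, which suffices when $\varepsilon\sqrt n\ge\varepsilon_0$.

Otherwise put $\delta'=\delta/\sqrt n$ and $\varepsilon'=\varepsilon\sqrt n$. If $\varepsilon_0$ is small enough, (3.3) gives $T_{\Delta/n}(x',y')\ge\varepsilon'/C$ whenever $|y'-x'|\le3\delta'$. The points $x+k(y-x)/n$ are at most $\delta'$ apart, and each has at least $1/\varepsilon'$ states within distance $\delta'$. Summing the Chapman-Kolmogorov equation over these states gives $T_\Delta(x,y)\ge C^{-n}\varepsilon'$. ∎

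### 3.3. Long Transitions

The next lemma is the source of the robustness: the score grows only linearly with the increment. Put
$$
\Psi(x,y;\alpha)=\int_{x\wedge y}^{x\vee y}g(s,\alpha)\,ds.
$$

**Lemma 3.3.** *For every value of $\varepsilon$,*
$$
|\nabla_\alpha\log T_\Delta(x,y)-\nabla_\alpha\log\Pi|\le C\varepsilon^{-2}. \tag{3.5}
$$
*If $\varepsilon\le1$, then*
$$
|\Delta\nabla_\alpha\log T_\Delta(x,y)-\tau\Psi(x,y;\alpha)|\le C\tau\min\{\tau,\ |y-x|+\delta\sqrt{\log N}\}. \tag{3.6}
$$

*Proof.* Let $\partial$ be the derivative in one coordinate of $\alpha$. Differentiating the density of the path gives $\partial\log T_\Delta(x,y)=\mathbb E_x[M\mid X_\Delta=y]$, where
$$
M=\sum_{t\le\Delta:\,X_t\ne X_{t-}}\partial\log\mathbf Q(X_{t-},X_t)-\int_0^\Delta\partial(q_++q_-)(X_t)\,dt .
$$
A path from $x$ to $y$ has $d+2k$ steps for some $k\ge0$, and $d$ of them are the steps of the direct path. Hence $|M-\partial\log\Pi|\le C(k+\varepsilon^{-2})$.

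The paths with a given $k$ have total probability at most
$$
\binom{d+2k}{k}\Pi\,\bar q^{\,2k}\frac{\Delta^{d+2k}}{(d+2k)!}\le\frac{\Pi\Delta^d}{d!}\cdot\frac{(\bar q\Delta)^{2k}}{k!^2}.
$$
Dividing by the lower bound for the direct path gives $\mathbb E_x[e^{2k}\mid X_\Delta=y]\le e^{2(1+e)\bar q\Delta}$. By Jensen's inequality, $\mathbb E_x[k\mid X_\Delta=y]\le C\varepsilon^{-2}$. This proves (3.5). Since $\nabla_\alpha\log\Pi=\Psi/h+O(1)$, it also gives the bound $C\tau^2$ in (3.6).

It remains to treat the case $\varrho:=|y-x|+\delta\sqrt{\log N}\le\tau$. The variable $M$ is a compensated sum of bounded jumps with intensity at most $2\bar q$. Thus $\mathbb E_xe^{uM}\le e^{Cu^2/\varepsilon^2}$ for $|u|\le1$. Jensen's inequality gives
$$
u\,\mathbb E_x[M\mid X_\Delta=y]\le-\log T_\Delta(x,y)+Cu^2\varepsilon^{-2}.
$$
For $u=\pm\varrho/\tau$, the right side is at most $C\varrho^2/\Delta$ by Lemma 3.2. Hence $\Delta|\partial\log T_\Delta|\le C\tau\varrho$. Since $|\Psi|\le C\varrho$, (3.6) follows. ∎

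For $0<\tau<\infty$, define the cost of a jump from $x$ to $y$ by
$$
\Phi_\tau(x,y;\alpha)=\sup_{\lambda\ge0}\{\Upsilon_\tau(\lambda)-\lambda\},\qquad
\Upsilon_\tau(\lambda)=\tau\int_{x\wedge y}^{x\vee y}\operatorname{arcosh}\Big(1+\frac{\lambda}{\tau^2a(s,\alpha)}\Big)ds .
$$
Set $\Phi_0=0$. For $\tau=\infty$ use the limit $\Upsilon_\infty(\lambda)=\int_{x\wedge y}^{x\vee y}\sqrt{2\lambda/a}\,ds$. This gives Varadhan's cost [Var67],
$$
\Phi_\infty(x,y;\alpha)=\frac12\Big(\int_x^y\frac{ds}{\sigma(s,\alpha)}\Big)^2 .
$$
Since $\operatorname{arcosh}(1+w)\le\sqrt{2w}$, we always have $0\le\Phi_\tau\le C|y-x|^2$.

For $x\ne y$ and $\tau\in(0,\infty]$,
$$
\Upsilon_\tau'(\lambda)=\int_{x\wedge y}^{x\vee y}\frac{ds}{v_\lambda(s)},\qquad v_\lambda=\sqrt{2a\lambda+\lambda^2/\tau^2}.
$$
This derivative decreases strictly from $\infty$ to $0$. The supremum is therefore attained at the unique $\lambda_*>0$ with $\Upsilon_\tau'(\lambda_*)=1$.

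**Proposition 3.1.** *Let $\varepsilon$ be bounded and $\tau\to\tau_*\in[0,\infty]$. If states $x_N,y_N$ converge to distinct points $x,y\in(\underline s,\overline s)$, then $\Delta\,\ell(x_N,y_N;\theta)\to\Phi_{\tau_*}(x,y;\alpha)$ uniformly in $\theta$.*

*Proof.* Since $\Delta\log\varepsilon\to0$, we may replace $\ell$ by $-\log T_\Delta$. If $\tau_*=0$, then (3.1) gives
$$
0\le-\Delta\log T_\Delta(x_N,y_N)\le C\tau\log(C/\tau)+C\tau^2\to0 .
$$

Let $\tau_*>0$, and assume $x<y$ by symmetry. It suffices to argue along a convergent sequence of parameters. Write $\Upsilon$ and $v_\lambda$ for the limiting functions. Fix $\lambda>0$, and put
$$
p(s)=\operatorname{arcosh}\Big(1+\frac\lambda{\tau^2a(s,\alpha)}\Big),\qquad f(s)=\exp\Big(\frac1h\int_{x_N}^sp\Big).
$$
Then $\Delta\log f(y_N)\to\Upsilon(\lambda)$. Since $p+|p'|\le C/\tau$, we have $f(s\pm h)/f(s)=e^{\pm p(s)}(1+O(h/\tau))$. At interior states it follows that
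$$
\mathbf Qf/f=\lambda\Delta^{-2}+O(\Delta^{-1}). \tag{3.7}
$$
Let $H$ be the hitting time of $y_N$.

For the upper bound on $T_\Delta$, put $\bar f=f\vee1$ and $\bar\lambda=\lambda\Delta^{-2}+C\Delta^{-1}$. At all states below $y_N$ we have $\mathbf Q\bar f\le\bar\lambda\bar f+Ch^{-2}$, where the last term accounts for the corner at $x_N$. Apply Dynkin's formula to $e^{-\bar\lambda t}\bar f(X_t)$, stopped at $H\wedge\Delta$. It gives
$$
T_\Delta(x_N,y_N)\le\mathbb P_{x_N}(H\le\Delta)\le(1+C\varepsilon^{-2})\,e^{\bar\lambda\Delta}/f(y_N).
$$
With $\lambda=\lambda_*$ we obtain $\liminf(-\Delta\log T_\Delta)\ge\Phi_{\tau_*}$.

For the lower bound on $T_\Delta$, take $\lambda>\lambda_*$, and tilt the rates to $q_\pm(s)f(s\pm h)/f(s)$. Away from the boundary, $t\mapsto X_{t\Delta}$ then has drift $\tau a\sinh p+O(\Delta)$, which converges uniformly to $v_\lambda$. Its variance rate is $O(\Delta)$. By the inequalities of Doob and Gronwall, it follows the solution of $\dot s=v_\lambda(s)$ in the limit. Under the tilted law, therefore, $H/\Delta\to\Upsilon'(\lambda)<1$ in probability, and with probability tending to one the boundary is not visited before $H$.

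Up to time $H$, the density of the original law with respect to the tilted law is
$$
f(y_N)^{-1}\exp\int_0^H(\mathbf Qf/f)(X_t)\,dt .
$$
Lemma 3.2 gives $T_t(y_N,y_N)\ge\varepsilon/C$ for $(1-\Upsilon'(\lambda))\Delta/2\le t\le\Delta$. By the strong Markov property and (3.7),
$$
\limsup(-\Delta\log T_\Delta)\le\Upsilon(\lambda)-\lambda\Upsilon'(\lambda).
$$
Let $\lambda\downarrow\lambda_*$. ∎

## 4. MLE Estimator

Let $S_i^m$ be the point of $\underline s+h\mathbb Z$ nearest to $S_{t_i}$. The CTMC-MLE $(\widehat\alpha_{N,m},\widehat\beta_{N,m})$ is any measurable maximizer over $\Theta$ of
$$
L_{N,m}(\theta)=\sum_{i<N}\log T_\Delta(S_i^m,S_{i+1}^m).
$$
Write $z_i=(S_{i+1}^m-S_i^m)/\delta$, $w_i=(W_{t_{i+1}}-W_{t_i})/\delta$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$. On $\Omega_0$ the path stays in some compact subinterval of $(\underline s,\overline s)$, so the results of Section 3 apply.

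Let $Z$ be standard normal, and let $U,U'$ be uniform on $[-\frac12,\frac12]$, all independent. The symbol $\bar{\mathbb E}$ denotes expectation over these auxiliary variables only. A binned Gaussian increment is represented by
$$
Z_\varepsilon(c)=\varepsilon\big\lfloor\sqrt c\,Z/\varepsilon+U+\tfrac12\big\rfloor,\qquad Z_0(c)=\sqrt c\,Z.
$$
Note that $\bar{\mathbb E}[Z_\varepsilon(c)\mid Z]=\sqrt c\,Z$.

### 4.1. The Limiting Likelihood

Let $\mathcal B_\rho$ be the set of $i$ for which $(t_i,t_{i+1}]$ contains a jump with $|\gamma_t|>\rho$.

**Lemma 4.1.** *Let $\varepsilon\to\varepsilon_*\in[0,\infty)$. For every bounded and uniformly continuous $F$,*
$$
\Delta\sum_iF(S_{t_i},z_i)\xrightarrow{\mathbb P}\int_0^1\bar{\mathbb E}F(S_t,Z_{\varepsilon_*}(c_t))\,dt. \tag{4.1}
$$
*Moreover,*
$$
\lim_{\rho\to0}\limsup_{M\to\infty}\limsup_{N\to\infty}\ \mathbb E\Big[\Delta\sum_{i\notin\mathcal B_\rho}z_i^2\mathbf 1_{\{|z_i|>M\}}\Big]=0. \tag{4.2}
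$$

*Proof.* Write $(S_{t_{i+1}}-S_{t_i})/\delta=\sqrt{c_{t_i}}w_i+e_i$. For $i\notin\mathcal B_\rho$, the quantity $\delta e_i$ consists of a drift term bounded by $C_\rho\Delta$, the integral $\int_{t_i}^{t_{i+1}}(\sqrt{c_t}-\sqrt{c_{t_i}})\,dW_t$, and a compensated sum of jumps of size at most $\rho$. By (2.2),
$$
\limsup_N\mathbb E\Big[\Delta\sum_{i\notin\mathcal B_\rho}e_i^2\Big]\le C\,\mathbb E\int_0^1\!\!\int_{|x|\le\rho}x^2\nu_t(dx)\,dt ,
$$
and the right side tends to zero with $\rho$. Since $|z_i|\le C|w_i|+|e_i|+\varepsilon$, this proves (4.2). Since $\mathbb E|\mathcal B_\rho|\le C_\rho$, it also gives $\Delta\sum_i\mathbb E(|e_i|\wedge1)\to0$.

If $\varepsilon_*=0$, we may thus replace $z_i$ by $\sqrt{c_{t_i}}w_i$ in (4.1). The conditional means form a Riemann sum, and the remaining martingale has variance $O(\Delta)$.

If $\varepsilon_*>0$, fix $n\ge1$. For $j=i,i+1$, approximate $S_{t_j}$ by
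$$
S_j'=S_{t_{i-n}}+\sqrt{c_{t_{i-n}}}\,(W_{t_j}-W_{t_{i-n}}).
$$
For each $\eta>0$, the probability that $|S_{t_j}-S_j'|>\eta h$ tends to zero on average over $i$. The probability that $S_j'$ lies within $\eta h$ of the edge of a bin is at most $C\eta$. We may therefore replace the summand by $F(S_{t_{i-n}},z_i')$, where $z_i'$ is computed from $S_i'$ and $S_{i+1}'$.

Given $\mathcal F_{t_{i-n}}$, the position of $S_i'$ in its bin is a wrapped Gaussian variable independent of $w_i$. As $n\to\infty$, its law tends to the uniform law in total variation, uniformly in $i$ and $N$. Hence the conditional mean of the new summand is $\bar{\mathbb E}F(S_{t_{i-n}},Z_\varepsilon(c_{t_{i-n}}))$, up to an error that vanishes as $n\to\infty$. The centered summands are uncorrelated at lags greater than $n$. Let $N\to\infty$, and then $n\to\infty$. ∎

Define
$$
\Lambda_0(a,c)=\frac12\log(2\pi a)+\frac c{2a},\qquad
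\Lambda_\varepsilon(a,c)=-\bar{\mathbb E}\log\big[\varepsilon^{-1}\pi_{a/\varepsilon^2}(Z_\varepsilon(c)/\varepsilon)\big].
$$

**Theorem 4.1.** *Let $\varepsilon\to\varepsilon_*\in[0,\infty)$ and $\tau\to\tau_*\in[0,\infty]$. For every $r\in[0,2]$, the function $\log\varepsilon-\Delta L_{N,m}(\theta)$ converges in probability, uniformly in $\theta$, to*
$$
\mathbb K(\alpha)=\int_0^1\Lambda_{\varepsilon_*}\big(a(S_t,\alpha),c_t\big)\,dt+\sum_{t\le1}\Phi_{\tau_*}(S_{t-},S_t;\alpha).
$$

*Proof.* The function equals $\Delta\sum_i\ell_i$, where $\ell_i=\ell(S_i^m,S_{i+1}^m;\theta)$. By Proposition 3.1, the part with $i\in\mathcal B_\rho$ converges uniformly to the sum of $\Phi_{\tau_*}$ over the jumps larger than $\rho$. The omitted costs add up to at most $C\sum_{|\gamma_t|\le\rho}\gamma_t^2$, which tends to zero with $\rho$.

For $i\notin\mathcal B_\rho$, multiply $\ell_i$ by a continuous cutoff in $z_i$ that equals one on $[-M,M]$ and vanishes outside $[-2M,2M]$. By Lemma 3.2, this changes the sum by at most $C\Delta\sum_{i\notin\mathcal B_\rho}z_i^2\mathbf 1_{\{|z_i|>M\}}$, which is controlled by (4.2).

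For bounded $z$, Lemma 3.1 identifies the uniform limit of $\ell$. It is $-\log\varphi_a(z)$ if $\varepsilon_*=0$. Otherwise it is $-\log[\varepsilon_*^{-1}\pi_{a/\varepsilon_*^2}(z/\varepsilon_*)]$, interpolated linearly between lattice points. In both cases it is $O(1+z^2)$.

Apply (4.1) to the truncated limit function; the finitely many indices in $\mathcal B_\rho$ do not affect it. The convergence is uniform in $\alpha$ by equicontinuity. Now let $M\to\infty$ and $\rho\to0$. ∎

**Remark 4.1** (Exact MLE). The Lamperti transform and Girsanov's theorem give, for the transition density of (2.1),
$$
-\log\big(\delta\,p(\Delta,y,x)\big)=\tfrac12\log\big(2\pi a(y,\alpha)\big)+\Phi_\infty(x,y;\alpha)/\Delta+O(|y-x|+\Delta);
$$
see [DF86]. The proof above then applies to the exact likelihood of the unbinned sample, and gives $\mathbb K$ with $\varepsilon_*=0$ and $\tau_*=\infty$.

### 4.2. MLE Convergence Analysis

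A coarse grid changes both the data and the model, and the two effects might cancel for some bin width. The next lemma shows that they never do. Put
$$
\zeta_v(k)=vI_k'(v)/I_k(v),
$$
so that $v\partial_v\log\pi_v(k)=\zeta_v(k)-v$. The identity $vI_k'=kI_k+vI_{k+1}$ and the bound $I_{k+1}\le I_k$ for $k\ge0$ give $|k|\le\zeta_v(k)\le|k|+v$.

**Lemma 4.2.** *For every $v>0$, the binned increment $D=Z_1(v)$ satisfies $\bar{\mathbb E}\,\zeta_v(D)>v$.*

*Proof.* Let $D'$ have law $\pi_v$. Differentiating $\sum_k\pi_v(k)=1$ gives $\mathbb E\zeta_v(D')=v$. We compare $D$ with $D'$ through their characteristic functions.

We have $\mathbb P(D=k)=\bar{\mathbb E}(1-|\sqrt vZ-k|)^+$. By Poisson summation,
$$
\bar{\mathbb E}\cos(\xi D)=\sum_{n\in\mathbb Z}\frac{\sin^2(\xi/2)}{(\xi/2+\pi n)^2}\,e^{-v(\xi+2\pi n)^2/2},
$$
and the weights in front of the exponentials sum to one. For $0<|\xi|\le\pi$, this is at most $e^{-v\xi^2/2}<e^{-v(1-\cos\xi)}$. Also $\bar{\mathbb E}D^2>v$, which handles $\xi\to0$. Hence there is an $\eta>0$ such that
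$$
\mathbb E\cos(\xi D')-\bar{\mathbb E}\cos(\xi D)\ge\eta(1-\cos\xi)\quad\text{for all }\xi. \tag{4.3}
$$

Next we use a classical representation of Bessel ratios (see [Wen80]). Start a planar Brownian motion at radius $w<v$ and angle zero. Let $H$ be the time and $\vartheta$ the angle at which it first reaches radius $v$. In polar coordinates $(\rho,\phi)$, the function $I_k(\rho)\cos k\phi$ equals its own Laplacian. Optional stopping gives $I_k(w)/I_k(v)=\mathbb E[e^{-H/2}\cos k\vartheta]$. Consequently
$$
\zeta_v(k)-\zeta_v(0)=\lim_{w\uparrow v}f_w(k),\qquad f_w(k)=\frac v{v-w}\,\mathbb E\big[e^{-H/2}(1-\cos k\vartheta)\big].
$$
By (4.3), $\bar{\mathbb E}f_w(D)-\mathbb Ef_w(D')\ge\eta f_w(1)$. Since $0\le f_w(k)\le k^2f_w(1)$, dominated convergence gives
$$
\bar{\mathbb E}\zeta_v(D)-v\ge\eta\,(\zeta_v(1)-\zeta_v(0))\ge0 .
$$
If $\zeta_v(1)=\zeta_v(0)$, the same bound on $f_w$ would make $\zeta_v$ constant. This contradicts $\zeta_v(k)\ge|k|$. ∎

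We say that the estimator *fails on* an event $\Omega'$ if $\mathbb P(\Omega'\cap\{|\widehat\alpha_{N,m}-\alpha_0|\le\rho_N\})\to0$ for every sequence $\rho_N\to0$.

**Theorem 4.2.** *Let $r\in[0,2]$.*

1. *If $m/\sqrt N\to\infty$, then $\widehat\alpha_{N,m}\to\alpha_0$ in probability on $\Omega_0\setminus\Omega_1$. If also $m/N\to0$, the convergence holds on all of $\Omega_0$.*
2. *For a scale family with $m=O(\sqrt N)$, the estimator fails on $\Omega_0$.*
3. *For a scale family with $N=O(m)$, the estimator fails on $\Omega_1$. The Exact MLE also fails on $\Omega_1$.*

*In particular, for a scale family with $\mathbb P(\Omega_1)>0$, the CTMC-MLE is consistent on $\Omega_0$ if and only if $m/\sqrt N\to\infty$ and $m/N\to0$.*

*Proof.* By passing to subsequences, we may assume that $\varepsilon\to\varepsilon_*$ and $\tau\to\tau_*$ in $[0,\infty]$. When $\varepsilon_*<\infty$, Theorem 4.1 shows that $\mathbb K$ is continuous and that $\mathbb K(\widehat\alpha_{N,m})\to\min\mathbb K$ in probability. The estimator is then consistent where $\alpha_0$ is the unique minimizer, and fails where $\alpha_0$ is not a minimizer.

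(1) Here $\varepsilon_*=0$, and the jump sum vanishes on the stated events. The function $a\mapsto\Lambda_0(a,c)$ has its only minimum at $a=c$. Apply Assumption 2.3.

(2) Suppose first that $0<\varepsilon_*<\infty$, so that $\tau_*=0$. With $v_t=c_t/\varepsilon_*^2$, Lemma 4.2 gives
$$
\alpha_1\partial_{\alpha_1}\mathbb K\big|_{\alpha_0}=-\int_0^1\big(\bar{\mathbb E}\zeta_{v_t}(Z_1(v_t))-v_t\big)\,dt<0 .
$$
Thus $\alpha_0$ is not a minimizer.

Now let $\varepsilon_*=\infty$, and put $d_i=|S_{i+1}^m-S_i^m|/h$. Since $\partial_{\alpha_1}\log q_\pm\ge1/C$, the bound (3.5) gives
$$
h^2\,\partial_{\alpha_1}L_{N,m}(\theta)\ge C^{-1}h^2\sum_id_i-C\qquad\text{for all }\theta. \tag{4.4}
$$
Fix $\varepsilon_0>0$, and subsample at the step $\Delta'=\lfloor\varepsilon^2/\varepsilon_0^2\rfloor\Delta$. Then $\Delta'\to0$ and $\varepsilon'=h/\sqrt{\Delta'}\to\varepsilon_0$. If $z_j'$ are the normalized increments of the subsample, the triangle inequality gives $h^2\sum_id_i\ge\varepsilon'\Delta'\sum_j|z_j'|$.

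The proof of (4.1) applies at step $\Delta'$. Use it with $F=|z|\wedge M$ and $M$ large. Since $\bar{\mathbb E}|Z_{\varepsilon_0}(c)|\ge\sqrt{2c/\pi}$, we get $h^2\sum_id_i\ge\varepsilon_0\sqrt{a_*}/2$ with probability tending to one. For large $\varepsilon_0$, the right side of (4.4) is then positive. So $\widehat\alpha_{N,m}$ lies on the boundary of $\Theta_\alpha$.

(3) Here $\varepsilon_*=0$ and $\tau_*>0$. Starting from $\alpha_0$, multiply the first coordinate by $v$. The integral in $\mathbb K$ has derivative zero at $v=1$. Each jump cost becomes $\sup_\lambda\{\Upsilon_{\tau_*}(\lambda)-v\lambda\}$. This is nonincreasing in $v$, with derivative $-\lambda_*<0$ at $v=1$. On $\Omega_1$, taking $v$ slightly above one therefore lowers $\mathbb K$. Remark 4.1 gives the same conclusion for the Exact MLE. ∎

### 4.3. Expansion of the Error

In this subsection $r<1$ and $m\ge N^{1/2+\eta}$ for some $\eta>0$. Put
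$$
Y_i=\frac1\delta\int_{t_i}^{t_{i+1}}(b_t\,dt+\sqrt{c_t}\,dW_t),\qquad U_i=\frac{S_i^m-S_{t_i}}h,\qquad V_i=\sum_{t_i<t\le t_{i+1}}|\gamma_t| .
$$
Since $b$ and $c$ are bounded, with probability tending to one the oscillation of $S-J$ on every sampling interval is at most $C\delta\sqrt{\log N}$. We use this bound without further mention.

We first show that the rounding errors behave like independent uniform variables, even in the presence of infinitely many jumps.

**Lemma 4.3.** *Let $f(x,\theta)$ be bounded together with all its derivatives, and let $p,j,k\ge0$ be integers. Then, uniformly in $\theta$,*
$$
\Delta\sum_if(S_{t_i},\theta)Y_i^pU_{i+1}^jU_i^k=\bar{\mathbb E}[Z^pU^jU'^k]\int_0^1f(S_t,\theta)c_t^{p/2}\,dt+O_{\mathbb P}(\delta\log N).
$$

*Proof.* Fix $i$, and write $c=c_{t_i}$. For $t\in[0,1]$, let $Y(t)$ be defined like $Y_i$ with upper limit $t_i+t\Delta$. Its conditional moments are bounded. For $\omega=2\pi n/\varepsilon$ with $n\ge1$, put
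$$
M_p(t)=\mathbb E_i\big[Y(t)^p\exp(\mathrm i\omega S_{t_i+t\Delta}/\delta)\big],
$$
and let $M_{-1}=M_{-2}=0$.

Apply Itô's formula. The drift contributes $O(\delta\omega)$ to $M_p'$. So do the jumps, because $\Delta\int|e^{\mathrm i\omega x/\delta}-1|\,\nu_t(dx)\le C\delta\omega$. Replacing the variance by $c$ costs $O(\delta\omega^2)$, by (2.2) and the Cauchy-Schwarz inequality. Thus
$$
M_p'=-\tfrac12c\,\omega^2M_p+O\big(\omega^2(|M_{p-1}|+|M_{p-2}|+\delta)\big).
$$
Variation of constants and induction on $p$ give $|M_p(t)|\le C_p(\delta+e^{-c\omega^2t/4})$. Since $\varepsilon\le CN^{-\eta}$, we obtain $M_p(1)=O(\delta)$ uniformly in $n$. The same calculation with $\omega=0$ gives $\mathbb E_iY_i^p=c^{p/2}\bar{\mathbb E}Z^p+O(\delta)$.

We now use the inequalities of Erdős-Turán and Koksma [KN74, Chapter 2]. For a finite positive measure $\mathfrak m$ on $\mathbb R/\mathbb Z$ with mass $|\mathfrak m|$, and a function $F$ of bounded variation, they give
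$$
\Big|\int F\,d\mathfrak m-|\mathfrak m|\int_0^1F\Big|\le C\operatorname{Var}(F)\Big(\frac{|\mathfrak m|}N+\sum_{n=1}^N\frac{|\hat{\mathfrak m}(n)|}n\Big).
$$
Apply this to the conditional law of $S_{t_{i+1}}/h$ modulo one, weighted first by $1+Y_i^p+Y_i^{2p}$ and then by $1+Y_i^{2p}$. Subtracting the results yields
$$
\mathbb E_i[Y_i^pU_{i+1}^j]=c_{t_i}^{p/2}\,\bar{\mathbb E}[Z^pU^j]+O(\delta\log N). \tag{4.5}
$$

In the sum, replace $Y_i^pU_{i+1}^j$ by its conditional mean. The difference is a martingale sum, which is $O(\delta)$ in $L^2$ together with each of its $\theta$-derivatives. By Sobolev's inequality it is $O_{\mathbb P}(\delta)$ uniformly in $\theta$.

Next, evaluate $fc^{p/2}$ at $t_{i-1}$ instead of $t_i$. This costs $O_{\mathbb P}(\delta)$ by (2.2). Treat $U_i^k$ by the same martingale argument, using (4.5) with $p=0$. What remains is a Riemann sum, with error $O_{\mathbb P}(\delta)$. ∎

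**Lemma 4.4.** *Let $\mathcal B=\{i:V_i>\delta\}$. Then $|\mathcal B|=O_{\mathbb P}(\delta^{-r})$ and $\sum_{i\notin\mathcal B}V_i=O_{\mathbb P}(\delta^{1-r})$. Moreover, uniformly in $\theta$,*
$$
\Delta\sum_{i\in\mathcal B}\nabla_\alpha\log T_\Delta(S_i^m,S_{i+1}^m)=\tau\sum_{t\le1}\Psi(S_{t-},S_t;\alpha)+O_{\mathbb P}\big(\tau^{2-r}\sqrt{\log N}\big).
$$

*Proof.* With the convention $0^0=0$, we have $\sum_iV_i^r\le\sum_t|\gamma_t|^r<\infty$. This gives the first two claims.

For $i\in\mathcal B$, the right side of (3.6) is at most
$$
C\tau\min\{\tau,V_i\}\sqrt{\log N}\le C\tau^{2-r}V_i^r\sqrt{\log N}.
$$
Hence the score sum equals $\tau\sum_{i\in\mathcal B}\Psi(S_i^m,S_{i+1}^m;\alpha)$, up to the stated error.

Let $V_i^*$ be the largest $|\gamma_t|$ in the $i$-th interval. The function $\Psi$ is Lipschitz in $(x,y)$ and vanishes on the diagonal. Comparing both terms below with the value of $\Psi$ at that largest jump gives
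$$
\Big|\Psi(S_i^m,S_{i+1}^m;\alpha)-\sum_{t_i<t\le t_{i+1}}\Psi(S_{t-},S_t;\alpha)\Big|\le C\big(\delta\sqrt{\log N}+V_i-V_i^*\big).
$$

The sum $\sum_i(V_i-V_i^*)$ is bounded by two contributions. The first is the total size of the jumps with $|\gamma_t|\le\delta$, which is $O_{\mathbb P}(\delta^{1-r})$. The second is the total size of the jumps that are preceded, in their own interval, by a jump larger than $\delta$. By the compensation formula, its mean is at most $C\Delta\delta^{-r}$.

Summing over $\mathcal B$, and adding the jumps in the remaining intervals, therefore costs $O_{\mathbb P}(\tau\delta^{1-r}\sqrt{\log N})$. Since $\delta\le\tau$, the claim follows. ∎

**Theorem 4.3.** *Let $r<1$ and $N^{1/2+\eta}\le m\le N^{1-\eta}$ for some $\eta>0$. For every $K\ge1$,*
$$
\widehat\alpha_{N,m}-\alpha_0=\frac{\Xi_N}{\sqrt N}+\sum_{k=1}^K\varepsilon^{2k}A_k+\tau B+o_{\mathbb P}(N^{-1/2})+O_{\mathbb P}\big(\varepsilon^{2K+2}+\tau^{2-r}\sqrt{\log N}\big). \tag{4.6}
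$$
*The vector $\Xi_N$ does not depend on $m$, and converges stably to a centered mixed normal law with covariance $\Gamma^{-1}$. The random vectors $A_k$ and $B$ depend on neither $N$ nor $m$, and*
$$
A_1=\frac1{12}\Gamma^{-1}\int_0^1\frac{g(S_t,\alpha_0)}{c_t}\,dt,\qquad B=\Gamma^{-1}\sum_{t\le1}\Psi(S_{t-},S_t;\alpha_0).
$$
*If $J=0$, the condition $m\le N^{1-\eta}$ and both terms containing $\tau$ can be dropped.*

*Proof.* It suffices to prove (4.6) for large $K$, since the other cases follow by truncation.

*Step 1: the score.* For $|z|\le C\sqrt{\log N}$, the density $\varphi_a(z)$ is at least a fixed negative power of $N$. For large $K$, the error in (3.3) and its derivative are therefore $O(\Delta)$ relative to $\varphi_a(z)$. Expanding the logarithm gives, uniformly in this range,
$$
\nabla_\alpha\log T_\Delta(x,y)=R(z;x,\theta)+o(\delta),\qquad R=\sum_{k=0}^K\varepsilon^{2k}R_k+\delta\,\nabla_\alpha p_{10}.
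$$
Here the even polynomials $R_k(z;x,\alpha)$ are the coefficients of the formal power series $\nabla_\alpha\log(\varphi_a\sum_ke^kp_{0k})$ in a variable $e$. In particular,
$$
R_0=\tfrac12g\,(z^2/a-1),\qquad R_1=\nabla_\alpha p_{01}.
$$
This expansion applies to every $i\notin\mathcal B$.

Put $\tilde z_i=Y_i+\varepsilon(U_{i+1}-U_i)$, so that $|z_i-\tilde z_i|\le V_i/\delta$. In $\Delta\sum_{i\notin\mathcal B}R(z_i;S_i^m,\theta)$, replace $(z_i,S_i^m)$ by $(\tilde z_i,S_{t_i})$, and then extend the sum to all $i$. By Lemma 4.4, the total change is
$$
O_{\mathbb P}\big((\delta^{2-r}+h)(\log N)^C\big)=o_{\mathbb P}(\delta).
$$

Expand $R(\tilde z_i;S_{t_i},\theta)$ into monomials in $Y_i,U_{i+1},U_i$. Apart from the terms that make up $R_0(Y_i;S_{t_i},\alpha)$, each carries a factor $\varepsilon$ or $\delta$. Lemma 4.3 therefore evaluates its average with error $o_{\mathbb P}(\delta)$. The limit of the $p_{10}$ term is zero, because $p_{10}$ is odd. Define
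$$
G(\alpha,e)=\sum_{k=0}^Ke^k\int_0^1\bar{\mathbb E}R_k\big(\sqrt{c_t}Z+\sqrt e\,(U-U');S_t,\alpha\big)\,dt,
$$
which is a polynomial in $e$ because $U-U'$ is symmetric. Also put
$$
H_N(\alpha)=\Delta\sum_iR_0(Y_i;S_{t_i},\alpha)-G(\alpha,0).
$$
Together with Lemma 4.4, we have shown that, uniformly in $\theta$,
$$
\Delta\nabla_\alpha L_{N,m}(\theta)=G(\alpha,\varepsilon^2)+H_N(\alpha)+\tau\sum_t\Psi(S_{t-},S_t;\alpha)+o_{\mathbb P}(\delta)+O_{\mathbb P}\big(\tau^{2-r}\sqrt{\log N}\big). \tag{4.7}
$$
By Lemma 4.3, $H_N$ and its derivative are uniformly $O_{\mathbb P}(\delta\log N)$. The sum of the $\Psi$ terms is Lipschitz in $\alpha$, since $\sum_t|\gamma_t|<\infty$.

*Step 2: the likelihood equation.* We have $G(\alpha_0,0)=0$ and $\nabla_\alpha G(\alpha_0,0)=-\Gamma$. For each path, the implicit function theorem gives a smooth root
$$
\alpha(e)=\alpha_0+\sum_{k=1}^Ke^kA_k+O(e^{K+1})
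$$
of $G(\cdot,e)$. Its coefficients do not change when $K$ is increased.

By Theorem 4.2, $\widehat\alpha=\widehat\alpha_{N,m}$ is consistent. So (4.7) vanishes at the estimator with probability tending to one. Taylor's formula gives
$$
G(\widehat\alpha,\varepsilon^2)=-\big(\Gamma+O_{\mathbb P}(|\widehat\alpha-\alpha_0|+\varepsilon^2)\big)\big(\widehat\alpha-\alpha(\varepsilon^2)\big).
$$
It follows first that $\widehat\alpha-\alpha(\varepsilon^2)=O_{\mathbb P}(\delta\log N+\tau)$.

Now replace the matrix in this formula by $\Gamma$, and evaluate $H_N$ and $\Psi$ in (4.7) at $\alpha_0$. The error is of order
$$
(\delta\log N+\tau)(\delta\log N+\tau+\varepsilon^2)=o(\delta)+O(\tau^2),
$$
where we used $\tau\varepsilon^2=\delta\varepsilon$. This proves (4.6) with $\Xi_N=\Gamma^{-1}H_N(\alpha_0)/\delta$. If $J=0$, then $\mathcal B$ is empty and no term in $\tau$ arises.

*Step 3: the vector $A_1$.* For every $a$ we have $\int p_{01}\varphi_a=0$. Differentiating, and using the orthogonality of the Hermite polynomials of degrees two and four,
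$$
\int R_1\varphi_a=-\tfrac12\nabla_\alpha a\int p_{01}\varphi_a''=0 .
$$
Since $\bar{\mathbb E}(U-U')^2=1/6$, we get $\partial_eG(\alpha_0,0)=\frac1{12}\int_0^1g(S_t,\alpha_0)c_t^{-1}dt$. This gives $A_1$.

*Step 4: the limit of $\Xi_N$.* Put $\chi_i=Y_i^2-c_{t_i}w_i^2$. Burkholder's inequality, (2.2) and the boundedness of $c$ give $\max_i\mathbb E\chi_i^2\to0$. Itô's formula and (2.2) give
$$
\mathbb E|\mathbb E_i\chi_i|\le C\Delta+C\delta\Big(\int_0^1\mathbb E|b_{t_i+t\Delta}-b_{t_i}|^2dt\Big)^{1/2}.
$$
Since $b$ is bounded and càdlàg, $\delta\sum_i\mathbb E|\mathbb E_i\chi_i|\to0$. Therefore
$$
H_N(\alpha_0)/\delta=\frac\delta2\sum_ig(S_{t_i},\alpha_0)(w_i^2-1)+o_{\mathbb P}(1).
$$
For a bounded adapted càdlàg process $f$, the sum $\delta\sum_if_{t_i}(w_i^2-1)$ converges stably to a centered mixed normal law with covariance $2\int_0^1ff^\top dt$. This is a special case of [JS03, Theorem IX.7.28]. Here the covariance is $\Gamma$, which completes the proof. ∎

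**Remark 4.2** (Choice of $m$). For a scale family, the first coordinates of $\Gamma A_1$ and $\Gamma B$ are both positive on $\Omega_1$, so the two biases cannot cancel. In the range of Theorem 4.3, the error on $\Omega_1$ thus has exact order $N/m^2+m/N$. The best rate for one grid is $N^{-1/3}$, attained at $m\asymp N^{2/3}$. If $J=0$ and $m\ge N^{1/2+\eta}$, one grid is efficient if and only if $m/N^{3/4}\to\infty$.

### 4.4. Extrapolation over Grids

For $K\ge1$, define weights $\varpi_j$ by
$$
\sum_{j=0}^{K+1}\varpi_jx^j=(2-x)\prod_{k=1}^K\frac{4^kx-1}{4^k-1},
$$
and set $\widetilde\alpha_{N,m}=\sum_{j=0}^{K+1}\varpi_j\,\widehat\alpha_{N,2^jm}$.

**Theorem 4.4.** *Let $r<1$ and $m\asymp N^\kappa$, where*
$$
\frac12+\frac1{4K+4}<\kappa<1-\frac1{4-2r}.
$$
*Then $\sqrt N(\widetilde\alpha_{N,m}-\alpha_0)$ converges stably to a centered mixed normal law with covariance $\Gamma^{-1}$. For every $r<1$, the range of $\kappa$ is nonempty when $K$ is large enough.*

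*Proof.* Doubling $m$ multiplies $\tau$ by $2$ and $\varepsilon^{2k}$ by $4^{-k}$. The polynomial that defines the weights equals one at $x=1$, and vanishes at $2,4^{-1},\dots,4^{-K}$. Combining the expansions (4.6) therefore keeps $\Xi_N$ and cancels $B,A_1,\dots,A_K$. The two inequalities on $\kappa$ make $\varepsilon^{2K+2}$ and $\tau^{2-r}\sqrt{\log N}$ both $o(N^{-1/2})$. ∎

For $K=1$ the weights are $(-\frac23,\,3,\,-\frac43)$, and $\kappa=2/3$ is admissible whenever $r<1/2$. As $K$ grows, $\kappa$ can approach $1/2$. Extrapolation thus attains efficiency with barely more states than a single fit needs for consistency.

## 5. Examples

### 5.1. Brownian Motion with Jumps

Let $a=\alpha$ be constant. A jump of size $\gamma$ costs
$$
\Phi_\tau=\tau|\gamma|\operatorname{arsinh}\frac{|\gamma|}{\tau\alpha}-\lambda_*,\qquad \lambda_*=\sqrt{\tau^4\alpha^2+\tau^2\gamma^2}-\tau^2\alpha .
$$
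Suppose that $\tau\to\tau_*\in(0,\infty)$. By Theorem 4.1, the estimator converges to the unique root of
$$
\alpha=\alpha_0+2\alpha\sum_{t\le1}\Big(\sqrt{\tau_*^4\alpha^2+\tau_*^2\gamma_t^2}-\tau_*^2\alpha\Big),
$$
provided this root lies in $\Theta_\alpha$. The summand is a smooth version of Huber's loss [Hub64]: it is quadratic for $|\gamma_t|\ll\tau_*\alpha$ and linear for larger jumps. As $\tau_*$ runs from $0$ to $\infty$, the root increases from $\alpha_0$ to the full quadratic variation $\alpha_0+\sum_t\gamma_t^2$.

### 5.2. Geometric Brownian Motion (GBM)

For $a=\alpha x^2$, the two leading biases in (4.6) are
$$
\frac{h^2}{6\Delta}\int_0^1\frac{dt}{S_t^2}\qquad\text{and}\qquad\frac{2\alpha_0\Delta}h\sum_{t\le1}|\gamma_t|.
$$
The first is Sheppard's correction. The second involves the total variation of the jumps, rather than their quadratic variation. Their sum is smallest when
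$$
h^3=\frac{6\alpha_0\Delta^2\sum_t|\gamma_t|}{\int_0^1S_t^{-2}\,dt}.
$$

### 5.3. Chan-Karolyi-Longstaff-Sanders (CKLS)

For $a=\alpha_1x^{2\alpha_2}$, the leading binning bias of the exponent $\alpha_2$ is
$$
\frac{h^2}{12\Delta}\cdot\frac{\operatorname{Cov}(\log S,\,1/c)}{\operatorname{Var}(\log S)},
$$
where the moments are time averages over $[0,1]$. It is negative whenever the true exponent is positive. This sign agrees with both daily data sets in [KNNN21]. The exponents reported there are $0.325$ and $0.960$ for the CTMC, against $0.338$ and $0.986$ for the Euler method.

## 6. Conclusion

When the data jump, the CTMC likelihood can succeed where the exact likelihood fails. For scale families it is consistent exactly when $\sqrt N\ll m\ll N$, so refining the grid too far destroys consistency. For jump activity below one, a fixed combination of fits inside this window is efficient. Our results are asymptotic, and concern volatility parameters on a fixed horizon with a deterministic uniform grid. Drift estimation over long horizons, and a data-driven choice of the grid, remain to be studied.
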